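# Which Plants Can Be Tracked by Gossiping Kalman Estimates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which plants the nodes of a sensor network can safely average their local Kalman estimates by pairwise gossip. The process noise covariance $Q$ is positive definite, and every local filter is stable on its own. For state dimension at least three and a given connected graph, we show that the mean-square error is bounded for all $Q$ and all sensors if and only if the graph is complete, or the state matrix $A$ is a multiple of the identity, or $A$ has rank at most one. In every other case, a suitable $Q$ and sensors that are identical except for one better sensor make the error grow faster than any prescribed exponential, for every positive number of randomized gossip rounds. We then find the largest dimension-free bound on $\|Q^{-1/2}AQ^{1/2}\|$ that guarantees stability for all sensors, graphs and gossip schedules. It is the real root $\alpha_*=0.8392\ldots$ of $\alpha^3+2\alpha^2=2$. Under independent random gossip, $\alpha_*$ is also the exact threshold for boundedness of all moments. For the second moment alone, we only locate the threshold in $[\alpha_*,1)$.

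## I. Introduction

Sensor networks often track a dynamical process without a fusion center. In a simple and widely studied design, each node runs a Kalman filter on the measurements of its neighborhood and then averages its estimate with those of other nodes. Olfati-Saber [2] used a consensus step for this purpose, and Cattivelli and Sayed [3] used fixed diffusion weights. Qin, Wang, Shi and Kang [1] used the randomized pairwise exchanges of Boyd *et al.* [4], so that the filter can operate while the topology changes.

The attraction of this design is that the gains are computed locally, with no regard to the averaging. Its stability is well understood when the local error matrices have special structure. Carli *et al.* [5] treated a scalar state with identical sensors. Tu and Sayed [6] proved that diffusion preserves the mean stability of LMS filters on every network, using the symmetry of the local error matrices. Other guarantees are obtained by changing the algorithm. The gains can be designed jointly [7], estimates can be swapped together with their covariances [8], or they can be fused by covariance intersection [9], [10].

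For the unmodified algorithm, [1, Sec. III-B] asserts that convergence of the local filters implies convergence of the expected error covariance. It is argued in [11] that the filter of [3] converges under centralized detectability alone. On the other hand, products and averages of stable matrices can be unstable [12]. This fact does not decide the matter, because the local error matrices are far from arbitrary: they come from Riccati equations that share one plant. To our knowledge, it has not been asked which plants make this shared structure sufficient. We obtain three answers.

1) For state dimension at least three, we classify the pairs of a state matrix and a connected graph for which the filter is stable under all noise covariances and sensors (Theorem III.1). In particular, the two assertions just mentioned do not hold in general.

2) Suppose the state matrix is invertible, has spectral radius above one, and is neither a multiple of the identity nor a $2\times2$ matrix with nonreal eigenvalues. Then for *every* noise covariance, some sensors on a six-node cycle cause divergence whenever the number of gossip rounds is large (Theorem III.2).

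3) We find the exact worst-case divergence rate, over all dimensions, sensors, graphs and schedules, as a function of the noise-normalized norm of the state matrix. This gives the threshold $\alpha_*$ (Theorem IV.1).

Section II formulates the problems. Section III gives the classification and Section IV the threshold. Section V contains a numerical example, and Section VI concludes. The theorems are proved in the appendices.

**Notations:** $X'$, $\mathrm{Tr}(X)$ and $\rho(X)$ are the transpose, trace and spectral radius of $X$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. Matrix inequalities refer to the semidefinite order. For a matrix $B$ and a vector $b$, let $\rho(B,b)=\limsup_k\|B^kb\|^{1/k}$, so that $\max_b\rho(B,b)=\rho(B)$.

## II. Preliminaries and Problem Formulation

### A. System Model

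Consider

$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad i=1,\dots,n,$$

with $x(k)\in\mathbb R^m$. The vectors $x(0)$, $w(k)$ and $v_i(k)$ are independent, zero-mean and Gaussian, with covariances $\Sigma_0>0$, $Q>0$ and $R_i>0$.

The $n\ge2$ nodes form a connected undirected graph $\mathcal G$. The neighborhood $\mathcal N_i$ contains $i$ itself. Put

$$J_i=C_i'R_i^{-1}C_i,\qquad S_i=\sum_{l\in\mathcal N_i}J_l,\qquad h(X)=AXA'+Q.$$

**Assumption 1.** Each pair $(A,S_i)$ is detectable.

This assumption is in force throughout. A sensor is *full-state* if $C_i=I$. Any $J_i>0$ is realized by such a sensor, and all our divergent networks use only these.

### B. Estimation Algorithm

We study Algorithm 2 of [1]. Starting from $\hat x^i_{0|-1}=0$ and $P^i_{0|-1}=\Sigma_0$, node $i$ computes

$$(P^i_k)^{-1}=(P^i_{k|k-1})^{-1}+S_i,$$

$$\varphi^i_k=\hat x^i_{k|k-1}+P^i_k\sum_{l\in\mathcal N_i}C_l'R_l^{-1}\big(y_l(k)-C_l\hat x^i_{k|k-1}\big).$$

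Gossip turns the stacked vector $\varphi_k$ into $\hat x_k=\mathcal W_k\varphi_k$, where $\mathcal W_k=W_k\otimes I_m$. Then $\hat x^i_{k+1|k}=A\hat x^i_k$ and $P^i_{k+1|k}=h(P^i_k)$.

For $X\ge0$ define $F(X)=Xh(X)^{-1}A$. By standard Riccati theory [13], $P^i_k$ converges to the unique positive definite solution $P_i$ of

$$P_i^{-1}=h(P_i)^{-1}+S_i, \tag{1}$$

and $F_i=F(P_i)$ satisfies $\rho(F_i)<1$.

Call $P$ *admissible* if $0<P<h(P)$. In that case $S(P)=P^{-1}-h(P)^{-1}$ is positive definite, and a node with $S_i=S(P)$ has $P_i=P$.

The stacked error $\tilde x_k=\mathbf 1\otimes x(k)-\hat x_k$ obeys

$$\tilde x_k=\mathcal W_k(\mathcal F_k\tilde x_{k-1}+\xi_k), \tag{2}$$

where

$$\mathcal F_k=\mathrm{diag}\{P^i_kh(P^i_{k-1})^{-1}A\}\to\mathcal F=\mathrm{diag}\{F_i\},$$

$$\xi^i_k=P^i_kh(P^i_{k-1})^{-1}w(k-1)-P^i_k\sum_{l\in\mathcal N_i}C_l'R_l^{-1}v_l(k).$$

The law of the error depends on the sensors only through the $J_i$. The algorithm commutes with linear changes of state coordinates.

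### C. Gossip Schedules

An *exchange* on the edge $\{i,j\}$ is the matrix $I-\frac12(e_i-e_j)(e_i-e_j)'$. A *schedule* is any sequence $(W_k)$ of finite products of exchanges that is independent of $x(0)$ and the noises.

In *randomized gossip*, each step uses $K\ge1$ edges. They are drawn independently from a fixed *gossip law* whose support connects all nodes. If $\bar W$ is the mean of one exchange, then $E[W_k]=\bar W^K$. The matrix $\bar W$ is symmetric, stochastic and irreducible, with positive diagonal. Hence $\bar W^K\to\mathbf 1\mathbf 1'/n$.

### D. Problems of Interest

The filter is *stable* if $\sup_kE\|\tilde x_k\|^p<\infty$ for every $p\ge1$. It *diverges at rate* $r>1$ if $E\|\tilde x_k\|^2\ge cr^{2k}$ for some $c>0$ and all large $k$. We consider three questions.

1. Which state matrices and graphs give a stable filter for all $Q$ and all sensors?
2. Can a favorable $Q$ protect an unstable plant from divergence?
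3. How strongly must the plant contract to rule out divergence under every schedule?

## III. Classification of Safe Plants

### A. Tests for Stability and Divergence

**Lemma III.1.** Suppose there are $c$ and $\beta<1$ such that $\|\mathcal W_N\mathcal F\cdots\mathcal W_1\mathcal F\|\le c\beta^N$ for all $N$ and all doubly stochastic $W_1,\dots,W_N$. Then the filter is stable under every schedule.

*Proof.* Fix $N$ with $c\beta^N<1/2$. Since $\mathcal F_k\to\mathcal F$ and $\|\mathcal W_k\|\le1$, every sufficiently late product of $N$ consecutive matrices $\mathcal W_k\mathcal F_k$ has norm at most $3/4$. So the transition matrices of (2) decay geometrically, uniformly in the schedule. The $\xi_k$ are Gaussian with bounded covariances, and Minkowski's inequality completes the proof. ∎

The next lemma is the usual invariant cone argument.

**Lemma III.2.** Let $\rho(B,b)>r>0$. There are $c>0$, $N$, and neighborhoods of $B$ and $b$ such that $\|B_k\cdots B_1b_0\|\ge cr^k$ for $k\ge N$ whenever all $B_j$ and $b_0$ lie in these neighborhoods. In particular, $\rho(\cdot,\cdot)$ is lower semicontinuous.

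*Proof.* Increase $r$ slightly so that no eigenvalue of $B$ has modulus $r$. Write $x=x_++x_-$ along the spectral subspaces for moduli above and below $r$. In suitable norms, $|Bx_+|\ge r_+|x_+|$ and $|Bx_-|\le r_-|x_-|$, with $r_-<r<r_+$.

Every matrix close enough to $B$ therefore preserves the open cone $|x_+|>|x_-|$, and multiplies $|x_+|$ by at least $r$ there. Since $b_+\ne0$, some $B^Nb$ lies in the cone. For small neighborhoods, $B_N\cdots B_1b_0$ stays in a compact subset of the cone. ∎

**Lemma III.3.** Let the $W_k$ be independent with common mean $W$, and put $\mathcal W=W\otimes I_m$. Let sensor $l$ be full-state and let $z\in\mathbb R^m$. Let $b$ have blocks $P_iz$ for $i\in\mathcal N_l$ and zero blocks elsewhere. If $\rho(\mathcal W\mathcal F,\mathcal Wb)>r>1$, then the filter diverges at rate $r$.

*Proof.* Put $\zeta=-z'v_l(k_0)$. Then $b_{k_0}=E[\xi_{k_0}\zeta]$ has blocks $P^i_{k_0}z$ on $\mathcal N_l$ and zero blocks elsewhere, so $b_{k_0}\to b$ as $k_0\to\infty$. By (2) and independence,

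$$E[\tilde x_k\zeta]=\mathcal W\mathcal F_k\cdots\mathcal W\mathcal F_{k_0+1}\mathcal Wb_{k_0}.$$

For a large fixed $k_0$, Lemma III.2 bounds the norm of this vector below by $cr^k$ for large $k$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma III.4.** Let $P^{(1)},\dots,P^{(N)}$ be admissible, and suppose $\bar F=\frac1N\sum_tF(P^{(t)})$ satisfies $\rho(\bar F)>r>1$. Then the cycle with $3N$ nodes carries full-state sensors for which randomized gossip, with any gossip law, diverges at rate $r$ for all sufficiently large $K$.

*Proof.* Cut the cycle into consecutive triples. In triple $t$, give the end nodes $J=\eta I$ and the middle node $J=S(P^{(t)})-2\eta I$, with $\eta>0$ small. All three nodes then have $P_i=P^{(t)}$.

Let $l$ be the first middle node. For $W=\mathbf 1\mathbf 1'/n$,

$$(\mathcal W\mathcal F)^k\mathcal Wb=N^{-1}\,\mathbf 1\otimes\bar F^kP^{(1)}z.$$

So the hypothesis of Lemma III.3 holds for some $z$. By lower semicontinuity, it also holds for $W=\bar W^K$ when $K$ is large. ∎

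### B. Main Results

**Theorem III.1.**

1) Suppose $\mathcal G$ is complete, or $A$ is a multiple of $I$, or $\operatorname{rank}A\le1$. Then the filter is stable for every $Q>0$, all sensors and every schedule.

2) Suppose $m\ge3$ and none of these three conditions holds. Fix a gossip law and $r>1$. There are $Q>0$, a node $l$, and full-state sensors with $R_i=R$ for $i\ne l$ and $R_l<R$, such that randomized gossip diverges at rate $r$ for every $K\ge1$.

*Proof.* See Appendix A. ∎

**Remark 1.** Part 2) places no condition on the spectral radius of $A$, which may even be zero. On a regular graph, identical sensors give identical $F_i$, and hence a stable filter by the argument for complete graphs. There, the divergence is caused by improving a single sensor.

**Remark 2.** The proof of part 2) applies without change to a fixed row-stochastic matrix with positive weights in both directions on every edge. It therefore also covers the diffusion filter of [3] with such weights.

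The covariance $Q$ constructed in part 2) is ill conditioned. For the following unstable plants, any $Q$ will do.

**Theorem III.2.** Let $A$ be invertible with $\rho(A)>1$. Suppose it is neither a multiple of $I$ nor a $2\times2$ matrix with nonreal eigenvalues. For every $Q>0$ and $r>1$, the six-node cycle carries full-state sensors for which randomized gossip diverges at rate $r$ for all sufficiently large $K$.

*Proof.* See Appendix B. ∎

## IV. The Sharp Contraction Threshold

Define

$$\alpha=\|Q^{-1/2}AQ^{1/2}\|,\qquad \nu(a)=\frac{a(2-a^2)}{2\sqrt{1-a^2}}\quad(0\le a<1),$$

and set $\nu(a)=\infty$ for $a\ge1$. With $\kappa=1/(1-a^2)$ we have $\nu(a)=a(\kappa^{1/2}+\kappa^{-1/2})/2$, so $\nu$ increases on $[0,1)$. The equation $\nu(a)=1$ reduces to

$$(a^3+2a^2-2)(a^3-2a^2+2)=0.$$

Its only solution in $(0,1)$ is $\alpha_*=0.8392\ldots$, the real root of the first factor.

To attain the rate $\nu$, an error must be passed from one local filter to the next with almost no dilution. An exchange passes only half of it. We overcome this with the countercurrent scheme from heat exchange, analyzed by Mishchenko and Pshenichka [15], for which we include a short proof.

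If the size of a clique is a power of two, exchanges along the coordinate directions of a hypercube average its values exactly [16]. We call this *levelling*.

**Lemma IV.1** (cf. [15]). Take two disjoint groups of $q$ nodes in a clique, with $q$ a power of two. Let all left nodes hold $x$ and all right nodes hold $y$. Exchange left node $i$ with right node $j$ for all $(i,j)$ in lexicographic order, and then level both groups. The left and right groups now hold $\beta x+(1-\beta)y$ and $(1-\beta)x+\beta y$, where $0\le\beta\le(2q)^{-1/2}$.

*Proof.* Exchanges are linear and preserve constants, so we may take $x=1/q$ and $y=0$. The values are then the law of a token that starts at a uniform left node. At each exchange in which it takes part, it chooses one of the two nodes by a fair coin.

A token starting at left node $i$ first takes part in $(i,1)$. From any exchange it advances the second index or the first, each with probability $1/2$. It finishes on the left exactly when $q$ steps of the former kind occur before $q-i+1$ steps of the latter.

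Let $\tau$ count the tails before the $q$th head in fair coin tosses. It has mean $q$ and variance $2q$. Thus

$$\beta=\frac1q\sum_{i=1}^q\Pr(\tau\le q-i)=\frac{E|\tau-q|}{2q}\le(2q)^{-1/2}.\qquad∎$$

**Lemma IV.2.** Let $P^{(1)},\dots,P^{(N)}$ be admissible and put $F^{(t)}=F(P^{(t)})$. Suppose $\rho(F^{(N)}\cdots F^{(1)})>r^N$ with $r>1$. Then there are a graph, full-state sensors, and a finite list of exchanges connecting all nodes, such that running this list at every step gives divergence at rate $r$.

*Proof.* Take a clique made of $N$ groups of $q$ nodes, with $q$ a large power of two. For each $t$, add a hub adjacent exactly to group $t$. Give the group nodes $J=q^{-2}I$, and give hub $t$ the matrix $J=S(P^{(t)})-Nq^{-1}I>0$.

Every node of group $t$ has $P_i=P^{(t)}$. The matrices $P_i$ and $F_i$ of the hubs stay bounded as $q\to\infty$, because $P_i\le S_i^{-1}$ and $h(P_i)\ge Q$. Pass to a subsequence along which they converge.

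The list is as follows. Each hub exchanges with one node of its group, and every group is levelled. Then Lemma IV.1 is applied to groups $t$ and $t+1$, for $t=N-1,\dots,1$. Let $W$ be the resulting product.

Vectors that are constant on each group form an invariant subspace of $\mathcal W$ and $\mathcal F$. We use the $N$ group values and the $N$ hub values as coordinates on it. This subspace contains the vector $b$ of Lemma III.3 when $l$ is hub $N$.

In these coordinates, $(\mathcal W\mathcal F,\mathcal Wb)$ converges as $q\to\infty$. In the limit the hubs do not affect the groups, and one step multiplies the value of group $t$ by $F^{(t)}$ and moves it to group $t+1$ modulo $N$. The limit of $\mathcal Wb$ has the value $P^{(N)}z$ in group 1. After $Nk$ steps, that group holds $(F^{(N)}\cdots F^{(1)})^kP^{(N)}z$.

For suitable $z$, the limiting pair thus has $\rho(\cdot,\cdot)>r$. Lemmas III.2 and III.3 give the claim for large $q$. ∎

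**Theorem IV.1.**

1) If $0<\alpha<1$, then $\|Q^{-1/2}F_iQ^{1/2}\|<\nu(\alpha)$ at every node. For all sensors, graphs and schedules, the filter is stable when $\alpha\le\alpha_*$, and it cannot diverge at rate $\nu(\alpha)$ when $\alpha_*<\alpha<1$.

2) Let $a>\alpha_*$ and $1<r<\nu(a)$. In some dimension there is a plant with $Q=I$ and $A=aU$, $U$ orthogonal, together with a graph, full-state sensors and a list of exchanges connecting all nodes, such that running the list at every step gives divergence at rate $r$.

3) On the network of part 2), use randomized gossip with uniformly chosen edges and with $K$ equal to the length of the list. Then $E\|\tilde x_k\|^p\to\infty$ for some finite $p$.

*Proof.* See Appendix C. ∎

Under randomized gossip, even the second moment can diverge for a strictly contractive plant with isotropic noise.

**Theorem IV.2.** There are $a\in(0,1)$, an orthogonal $U$, a rate $r>1$ and a cycle of full-state sensors such that, for $A=aU$ and $Q=I$, randomized gossip diverges at rate $r$ for all sufficiently large $K$.

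*Proof.* See Appendix D. ∎

**Remark 3.** The infimum of the values of $\alpha$ at which randomized gossip can have an unbounded second moment therefore lies in $[\alpha_*,1)$. We do not determine it.

## V. Numerical Example

The simulation in [1] uses $A=1.01I_2$ and $Q=2\cdot10^{-5}I_2$. By Theorem III.1, no choice of sensors satisfying Assumption 1 can destabilize that filter.

Keep $Q$ and change $A$ to $\mathrm{diag}\{1.01,1.02\}$. Take

$$P^\pm=\begin{pmatrix}1&\pm0.9\\ \pm0.9&1\end{pmatrix},\qquad h(P^\pm)-P^\pm=\begin{pmatrix}0.02012&\pm0.02718\\ \pm0.02718&0.04042\end{pmatrix}>0.$$

Both matrices are admissible, and to four decimals

$$F(P^\pm)=\begin{pmatrix}1.0314&\mp0.0459\\ \pm0.0461&0.9389\end{pmatrix}.$$

Each local filter is stable, with eigenvalues near $0.99$ and $0.98$. The average of the two matrices is diagonal, with first entry

$$1.01\cdot\frac{1.04042-0.9\cdot0.92718}{1.02012\cdot1.04042-0.92718^2}>1.031.$$

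By Lemma III.4, the filter on the six-node cycle diverges at rate $1.03$ for all large $K$. Its error grows faster than that of an estimator which ignores every measurement.

The example also locates the gap in the convergence proof of [1]. That proof treats the local covariance recursion as a contraction in the Frobenius norm, which does not follow from $\rho(F_i)<1$.

## VI. Conclusions

On a connected graph that is not complete, and in dimension at least three, gossip of Kalman estimates is stable for all noise covariances and sensors only when the state matrix is a multiple of the identity or has rank at most one. The condition $\|Q^{-1/2}AQ^{1/2}\|\le\alpha_*$ guarantees stability under every schedule, and no larger dimension-free constant does. Two problems remain open: the complete classification in dimension two, and the exact second-moment threshold of Remark 3.

## Appendix A: Proof of Theorem III.1

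**Part 1).** We verify the hypothesis of Lemma III.1.

If $\mathcal G$ is complete, all $F_i$ equal one stable matrix $F$. Then $\mathcal F=I\otimes F$ commutes with every $\mathcal W_k$, and the product has norm at most $\|F^N\|$.

If $A=aI$, choose coordinates with $Q=I$. Then $F_i=aP_i(a^2P_i+I)^{-1}$ is symmetric, so $\|F_i\|=\rho(F_i)<1$.

If $A=uv'$, then $F_i=g_iv'$ with $|v'g_i|=\rho(F_i)<1$. We have $\mathcal F=\mathrm{diag}\{g_i\}(I\otimes v')$ and

$$(I\otimes v')\,\mathcal W_k\,\mathrm{diag}\{g_i\}=W_k\,\mathrm{diag}\{v'g_i\}.$$

So the product has norm at most $c\max_i|v'g_i|^{N-1}$.

**Part 2).** We construct two kinds of local filter whose rescaled error matrices tend to nilpotent limits that feed each other.

*Step 1: Coordinates.* Since $A$ is not a multiple of $I$, the real eigenvectors of $A'$ lie in finitely many proper subspaces. Choose $\ell\neq0$ outside them. If $\operatorname{rank}A=2$, also choose $\ell$ outside the range of $A'$, which is possible because $m\ge3$.

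Then $\ell$ and $A'\ell$ span a plane that does not contain the range of $A'$. Hence some $u$ orthogonal to this plane has $Au\ne0$. Take $\ell'x$ and $\ell'Ax$ as the first two coordinates, and $u$ as the third basis vector. In these coordinates,

$$e_1'A=e_2',\qquad Ae_3\ne0.$$

Positive definite matrices span the symmetric matrices, so there is $Z>0$ with $\gamma=e_2'ZAe_3\ne0$. Put $Y=2I+e_1e_3'+e_3e_1'>0$.

*Step 2: Noise and sensors.* All limits below are as $\delta\downarrow0$. Define

$$D=\mathrm{diag}\{\delta^5,1,1,\dots,1\},\qquad T=\mathrm{diag}\{\delta^5,\delta^5,1,\dots,1\},$$

$$\Theta=\mathrm{diag}\{\delta^2,\delta^2,1,\dots,1\},\qquad \Pi=\mathrm{diag}\{0,0,1,\dots,1\}.$$

Put $\Xi=TD^{-1}$, $\Lambda=\Theta^{-1}T$ and $B=D^{-1}AT$. Then

$$\Xi\to I-e_2e_2',\qquad \Lambda\to\Pi,\qquad \delta^3\Lambda^{-1}\to I-\Pi,\qquad B\to e_1e_2'+A\Pi.$$

Set

$$Q=D^2,\qquad J=\delta^{-1}(DZD)^{-1},\qquad J^*=\delta^{-2}(TYT)^{-1}.$$

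Choose a node $l$ that is not adjacent to all the others. Give it the information matrix $J+J^*$, and give every other node $J$. With $d_i=|\mathcal N_i|$, we get $S_i=d_iJ+J^*$ for $i\in\mathcal N_l$ and $S_j=d_jJ$ for $j\notin\mathcal N_l$.

By (1), $S_i\le P_i^{-1}\le S_i+D^{-2}$ at every node. Since $\|\Xi\|\le1$, it follows that $\delta^2TP_i^{-1}T\to Y^{-1}$ for $i\in\mathcal N_l$, and $\delta DP_j^{-1}D\to d_jZ^{-1}$ for $j\notin\mathcal N_l$. We may therefore write, respectively,

$$P_i=\delta^2TY_iT,\quad Y_i\to Y;\qquad\quad P_j=\delta DZ_jD,\quad Z_j\to Z/d_j.$$

*Step 3: Nodes $i\in\mathcal N_l$.* Here $h(P_i)=D(I+\delta^2BY_iB')D$. Therefore

$$\delta\,\Theta^{-1}F_i\Theta=\Lambda Y_i\Xi\,(I+\delta^2BY_iB')^{-1}B\,(\delta^3\Lambda^{-1})\;\to\;\Pi Ye_1e_2'=e_3e_2'. \tag{3}$$

*Step 4: Nodes $j\notin\mathcal N_l$.* Put $M_j=h(P_j)$. We have $\|P_j\|=O(\delta)$ and $P_j\ge c_1\delta e_2e_2'$ for some $c_1>0$. Since $e_1'Ae_2=1$,

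$$M_j\ge c_1\delta(Ae_2)(Ae_2)'+I-e_1e_1'\ge c_2\delta I$$

for some $c_2>0$. So $F_j$ is bounded, and

$$\delta\,\Theta^{-1}F_j\Theta=\delta^{-1}(I-\Pi)F_j\Pi+O(\delta).$$

Let $g$ be a column of $A\Pi$. Its first entry is zero, so $Dg=Qg=g$ and $M_jg=g+AP_jA'g$. It follows that

$$DM_j^{-1}g=g-(DM_j^{-1/2})(M_j^{-1/2}AP_j^{1/2})\,P_j^{1/2}A'g\;\to\;g,$$

because both factors in parentheses have norm at most one. Thus

$$\delta^{-1}F_j\Pi=DZ_jDM_j^{-1}A\Pi\to d_j^{-1}(I-e_1e_1')ZA\Pi,$$

and hence

$$\delta\,\Theta^{-1}F_j\Theta\to d_j^{-1}e_2e_2'ZA\Pi. \tag{4}$$

*Step 5: Divergence.* The limit (3) sends $e_2$ to $e_3$ and annihilates $e_3$. The limit (4) sends $e_3$ to $\gamma e_2/d_j$ and annihilates $e_2$. Let $\mathcal L$ be the block diagonal matrix of these limits.

Let $\chi$ be the indicator vector of $\mathcal N_l$, and put $\Delta_1=\mathrm{diag}\{\chi_i\}$ and $\Delta_0=\mathrm{diag}\{(1-\chi_i)/d_i\}$. For any $W$,

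$$(\mathcal W\mathcal L)^{2k}\,\mathcal W(\chi\otimes e_3)=\gamma^k\big[(W\Delta_1W\Delta_0)^kW\chi\big]\otimes e_3. \tag{5}$$

The set $\mathcal K=\{\bar W^K:K\ge1\}\cup\{\mathbf 1\mathbf 1'/n\}$ is compact. Choose an edge $\{i,j\}$ in the support of the gossip law with $i\in\mathcal N_l$ and $j\notin\mathcal N_l$. The entries $(i,j)$ and $(j,i)$ of every $W\in\mathcal K$ are positive, so they have a common lower bound $\omega>0$.

All factors in the bracket of (5) are entrywise nonnegative, so its $j$th entry is at least $\omega(\omega^2/n)^k$. Consequently,

$$\rho\big(\mathcal W\mathcal L,\mathcal W(\chi\otimes e_3)\big)\ge\omega\sqrt{|\gamma|/n}\qquad\text{for all }W\in\mathcal K.$$

In Lemma III.3, take $z=\delta^{-2}T^{-1}Y^{-1}e_3$. For $i\in\mathcal N_l$ we have $\Theta^{-1}P_iz=\Lambda Y_iY^{-1}e_3\to e_3$. So, after the change of basis $I\otimes\Theta$, the pair $(\delta\mathcal F,b)$ tends to $(\mathcal L,\chi\otimes e_3)$.

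By lower semicontinuity and the compactness of $\mathcal K$, all small $\delta$ satisfy

$$\rho(\mathcal W\mathcal F,\mathcal Wb)\ge\frac{\omega}{2\delta}\sqrt{|\gamma|/n}\qquad\text{for all }W\in\mathcal K.$$

The right side exceeds $r$ for small $\delta$, and Lemma III.3 applies for every $K$. ∎

## Appendix B: Proof of Theorem III.2

If $F$ and $\tilde F$ have spectral radius below one, then

$$4m\,\rho\big((F+\tilde F)/2\big)^2\ge|\mathrm{Tr}((F+\tilde F)^2)|\ge2|\mathrm{Tr}(F\tilde F)|-2m.$$

By Lemma III.4, it suffices to show that $\mathrm{Tr}(F(P)F(\tilde P))$ is unbounded over admissible pairs $P,\tilde P$.

Take an eigenvalue $\lambda$ with $|\lambda|>1$, and real coordinates in which

$$A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix}.$$

Here $A_1=\lambda$ if $\lambda$ is real, and otherwise $A_1$ is $|\lambda|$ times a planar rotation. By the hypotheses, $A_2$ is nonempty and invertible. Let $Q_{22}$ be the corresponding block of $Q$.

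*Case 1: Some matrix $H$ satisfies $A_1'H\ne HA_2'$.* Put $\hat A=\mathrm{diag}\{A_1,A_2\}$ and

$$\hat P=\begin{pmatrix}I&tH\\tH'&Q_{22}/2\end{pmatrix},\qquad \hat M=\hat A\hat P\hat A'+\mathrm{diag}\{0,Q_{22}\}.$$

The inequalities $0<\hat P<\hat M$ hold at $t=0$, and hence for small $t$. The upper right block of $\hat F=\hat P\hat M^{-1}\hat A$ is

$$\hat F_{12}=t\big(H-(A_1')^{-1}HA_2'\big)\hat M_{22}^{-1}A_2+O(t^2).$$

Fix a small $t\neq0$, so that $\hat F_{12}\ne0$.

Let $T_s=\mathrm{diag}\{sI,I\}$ and $P_s=T_s\hat PT_s$. As $s\to\infty$, we have $T_s^{-1}AT_s\to\hat A$ and $T_s^{-1}h(P_s)T_s^{-1}\to\hat M$. So $P_s$ is admissible for large $s$, and

$$s^{-1}F(P_s)\to L=\begin{pmatrix}0&\hat F_{12}\\0&0\end{pmatrix}.$$

The matrix $AL$ is nonzero and nilpotent. If $Q^{-1}AL$ were skew-symmetric, then $Q^{-1/2}ALQ^{1/2}$ would be both skew-symmetric and nilpotent, and hence zero. So some $Z>0$ has $\mathrm{Tr}(ZQ^{-1}AL)\ne0$.

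For small $\eta>0$, the matrix $\tilde P=\eta Z$ is admissible and $F(\tilde P)=\eta ZQ^{-1}A+O(\eta^2)$. Fix $\eta$ so that also $\mathrm{Tr}(F(\tilde P)L)\ne0$. Then $|\mathrm{Tr}(F(P_s)F(\tilde P))|\to\infty$.

*Case 2: $A_1'H=HA_2'$ for all $H$.* Taking $H$ of rank one shows that $A_1$ and $A_2$ are the same multiple of the identity. Thus $\lambda$ is real and $A=\lambda I+L$, where $L$ has rank one and $L^2=0$.

Since $\rho(A^{-1})<1$, some $X>0$ satisfies $AXA'>X$. Every $sX$ with $s>0$ is admissible. As $s\to\infty$,

$$F(sX)\to X(A')^{-1}X^{-1}=\lambda^{-1}I-\lambda^{-2}L_1,\qquad L_1=XL'X^{-1}.$$

The matrix $V=I+tL$ commutes with $A$. So the same holds for $VXV'$, with $L_1$ replaced by $VL_1V^{-1}$. Using $L_1^2=0$ and $\operatorname{rank}(L_1L)\le1$, the product of the two limits has trace

$$m\lambda^{-2}-\lambda^{-4}t^2\big(\mathrm{Tr}(L_1L)\big)^2.$$

Here $\mathrm{Tr}(L_1L)$ is the squared Frobenius norm of $X^{-1/2}LX^{1/2}$, which is positive. Taking first $t$ and then $s$ large completes the proof. ∎

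## Appendix C: Proof of Theorem IV.1

**Part 1).** Choose coordinates with $Q=I$, so that $\|A\|=\alpha$. If $\alpha=0$, then $F_i=0$ and the filter is stable. Otherwise put $\kappa=1/(1-\alpha^2)>1$ and $M=h(P_i)$. Since $P_i\le M$, we have $\|M\|\le\alpha^2\|M\|+1$, and so $I\le M\le\kappa I$.

Let $y=F_ix\ne0$ and $v=M^{-1}y$. Then

$$v'Mv=y'M^{-1}y\le y'P_i^{-1}y=v'Ax.$$

As in the proof of the Kantorovich inequality [14], we use $(\kappa I-M)(M-I)\ge0$ to obtain

$$2\sqrt\kappa\,\|y\|\|v\|\le\|y\|^2+\kappa\|v\|^2\le(1+\kappa)\,v'Mv\le(1+\kappa)\|v\|\|Ax\|. \tag{6}$$

Hence $\|y\|\le\nu(\alpha)\|x\|$.

Suppose equality held throughout (6). Then $v$ would be parallel to $Ax$, and $(M-I)(\kappa I-M)v=0$. The matrix $M-I=AP_iA'$ preserves the range of $A$ and is injective on it, so $y=Mv=\kappa v$. But equality in the first step of (6) requires $\|y\|=\sqrt\kappa\,\|v\|$, a contradiction. Thus $\|F_i\|<\nu(\alpha)$.

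For $\alpha\le\alpha_*$, Lemma III.1 gives stability. For $\alpha_*<\alpha<1$, some $\beta\in(1,\nu(\alpha))$ bounds $\|\mathcal F_k\|$ for all large $k$. Then (2) gives $E\|\tilde x_k\|^2=O(\beta^{2k})$.

**Part 2).** Let the state consist of $N$ blocks in $\mathbb R^2$, indexed modulo $N$. Let $U$ move block $t-1$ to block $t$, and let $\Omega$ interchange the two coordinates in every block. Take $A=aU$ and $Q=I$.

For $P=\mathrm{diag}\{X_0,\dots,X_{N-1}\}\ge0$, the inequality $P\le h(P)$ means that

$$X_t\le a^2X_{t-1}+I\quad\text{for all }t. \tag{7}$$

The matrix $F(P)$ maps block $t-1$ to block $t$ by

$$aX_t(a^2X_{t-1}+I)^{-1}. \tag{8}$$

If (7) holds, then $(1-\eta)P+\eta I/2$ is admissible for $0<\eta<1$, because $h$ is affine and $h(I/2)>I/2$. So every such $P$ is a limit of admissible matrices. Moreover, $U$ and $\Omega$ are orthogonal and commute with $A$. Conjugating $P$ by either of them thus preserves (7) and conjugates $F(P)$.

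Take $N$ even. Put $\sigma_1=1$, $\sigma_{t+1}=a^2\sigma_t+1$ and $s=\sqrt{\sigma_N}$. Choose

$$X_t=\mathrm{diag}\{\sigma_t,0\}\quad(1\le t<N),\qquad X_0=\frac12\begin{pmatrix}s^2&s\\s&1\end{pmatrix}.$$

Condition (7) holds, since $X_1\le I$, $X_t\le\mathrm{diag}\{\sigma_t,1\}$ for $2\le t<N$, and $X_0\le\mathrm{diag}\{s^2,1\}$. At $t=0$, the map (8) equals $aG_s$, where

$$G_s=\frac12\begin{pmatrix}1&s\\1/s&1\end{pmatrix},\qquad\|G_s\|=\frac{s+1/s}{2}.$$

Interchanging the two coordinates turns $G_s$ into $G_s'$.

Let $P^{(t)}=(U\Omega)^tP(U\Omega)^{-t}$. Then $F(P^{(t)})$ maps block $t-1$ to block $t$ by $aG_s$ for even $t$, and by $aG_s'$ for odd $t$. So $F(P^{(N)})\cdots F(P^{(1)})$ acts on block 0 as $a^N(G_sG_s')^{N/2}$. Its spectral radius is at least $(a\|G_s\|)^N$.

As $N\to\infty$, $s^2$ tends to $1/(1-a^2)$ if $a<1$, and to infinity otherwise. In both cases $a\|G_s\|\to\nu(a)$. Fix $N$ with $a\|G_s\|>r$, replace the $P^{(t)}$ by nearby admissible matrices, and apply Lemma IV.2.

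**Part 3).** At each step, randomized gossip draws the list of part 2) with some probability $\pi>0$. Condition on this happening at steps $0,\dots,k$. For $p\ge2$ and large $k$, Jensen's inequality gives

$$E\|\tilde x_k\|^p\ge\pi^{k+1}(cr^{2k})^{p/2}.$$

This tends to infinity once $\pi r^p>1$. ∎

## Appendix D: Proof of Theorem IV.2

Use the block plant of Appendix C with $N=65$, at first with $a=1$. Choose

$$X_t=tI\quad(0\le t\le62),\qquad X_{63}=\mathrm{diag}\{63,0\},\qquad X_{64}=\frac12\begin{pmatrix}64&8\\8&1\end{pmatrix}.$$

Condition (7) holds. The maps (8) are $0$, then $I$ repeated 62 times, then $\mathrm{diag}\{1,0\}$, and finally $G_8$.

Average $F$ over the 130 conjugates of $P$ by $U^t$ and $U^t\Omega$, $0\le t<65$. The average has the all-ones vector as an eigenvector, with eigenvalue

$$\frac1{65}\Big(62+\frac12+\frac12+\frac{8+1/8}{4}\Big)=1+\frac1{2080}.$$

Replace the 130 matrices by nearby admissible ones, and then decrease $a$ slightly. Admissibility is an open condition and the spectral radius is continuous. So the matrices remain admissible, and the average of their error matrices still has spectral radius above one. Lemma III.4 completes the proof. ∎

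## References

[1] J. Qin, J. Wang, L. Shi, and Y. Kang, "Randomized consensus based distributed Kalman filtering over wireless sensor networks," arXiv:1810.02531, 2018.

[2] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," in *Proc. IEEE Conf. Decision and Control*, 2007, pp. 5492–5498.

[3] F. S. Cattivelli and A. H. Sayed, "Diffusion strategies for distributed Kalman filtering and smoothing," *IEEE Trans. Autom. Control*, vol. 55, no. 9, pp. 2069–2084, 2010.

[4] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[5] R. Carli, A. Chiuso, L. Schenato, and S. Zampieri, "Distributed Kalman filtering based on consensus strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 4, 2008.

[6] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, no. 12, 2012.

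[7] I. Matei and J. S. Baras, "Consensus-based linear distributed filtering," *Automatica*, vol. 48, no. 8, 2012.

[8] S. Kar and J. M. F. Moura, "Gossip and distributed Kalman filtering: Weak consensus under weak detectability," *IEEE Trans. Signal Process.*, vol. 59, no. 4, 2011.

[9] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, no. 3, 2014.

[10] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[11] S. P. Talebi, S. Werner, V. Gupta, and Y.-F. Huang, "On stability and convergence of distributed filters," arXiv:2102.11250, 2021.

[12] D. Liberzon and A. S. Morse, "Basic problems in stability and design of switched systems," *IEEE Control Syst. Mag.*, vol. 19, no. 5, 1999.

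[13] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[15] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," *Amer. J. Phys.*, vol. 85, 2017; arXiv:1702.08845.

[16] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," *IEEE/ACM Trans. Netw.*, vol. 24, no. 5, 2016.
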